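# Near-Tight Latency Bounds for High-Dimensional, Strongly Convex Geo-Decentralized Federated Learning With a Low-Rate Coordinator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In geo-decentralized federated learning (FL), models travel only between neighboring servers, while a coordination node may exchange short messages with every server. This paper determines how many synchronization rounds such a system needs, allowing arbitrary local computation and arbitrary message encodings. We consider convex local losses in dimension $d$ whose average is smooth and strongly convex, with condition number $\kappa$. In each round, a link carries $M\ge d$ bits and each server exchanges $b\le d$ bits with the coordinator. Let $r_*$ be the smaller of the network diameter and the least $r$ such that every $r$-hop neighborhood can upload $d$ bits in $r$ rounds. We prove that, on every connected graph, the optimal number of rounds is $r_*\sqrt\kappa$ up to logarithmic factors. The lower bound requires sufficiently large $\kappa$, normalized accuracy $\varepsilon\le\kappa^{-1/2}$, and the high-dimensional condition $\Delta r_*M\le d^2/\kappa^{13}$, where $\Delta$ is the maximum degree. It already holds for ridge regression, and it makes no linear-span or oracle assumption.

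**INDEX TERMS** Federated learning, latency constraints, network topology, communication complexity, Fisher information.

## I. INTRODUCTION

Geo-decentralized FL trains a common model without a parameter server. When training must finish within a time window, model synchronizations are a scarce resource. Chen et al. [1] proposed an architecture for this setting. Neighbors exchange models, and a coordination node uses a few scalars from each server to choose the next synchronization interval. The choice minimizes a convergence bound that depends on the topology.

Tuning one method does not reveal which deadlines the architecture can meet. A server owns its data, so it can do much more between synchronizations than take gradient steps. Its messages need not be models. The coordinator is one hop from every server, so it might bypass the topology altogether.

The standard lower bounds do not cover these possibilities. They confine iterates to spans of previously computed vectors [2], [3], or restrict access to the data to oracle calls [4]. Span arguments count the coordinates that a method has reached, and they do not describe what a short, arbitrarily encoded message can reveal.

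This paper bounds the latency of all protocols that respect the communication budgets. The contributions are as follows.

- **A two-server bound.** For a high-dimensional ridge regression problem, reaching accuracy $\kappa^{-1/2}$ with $k$ long messages and $B$ further bits requires $k+B/d=\Omega(\sqrt\kappa/\log\kappa)$. The $B$ bits may be exchanged in any number of alternations. The total traffic may be as large as $d^2/\mathrm{poly}(\kappa)$ bits.
- **A bound for every topology.** For large $\kappa$, $\varepsilon\le\kappa^{-1/2}$ and $\Delta r_*M\le d^2/\kappa^{13}$, every protocol needs $\Omega(r_*\sqrt\kappa/\log\kappa)$ rounds.
- **A matching protocol.** For convex local losses with a smooth, strongly convex average, $r_*\sqrt\kappa$ rounds suffice up to logarithmic factors, in every dimension. Thus a coordinator of low rate can replace the diameter $\Theta(N)$ of a large $N$-server ring by $\sqrt{d/b}$.

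Section II reviews earlier work, and Section III states the problem. Section IV gives the lower bounds, Section V gives the protocol, and Section VI concludes. Proofs are in the Appendix.

## II. RELATED WORK

### A. TRADITIONAL FEDERATED LEARNING

Synchronization intervals have been chosen from convergence bounds [5] and from short sketches of the local models [6]. These works analyze particular methods.

Arjevani and Shamir [2] proved the $\sqrt\kappa$ round lower bound under a structural assumption on the iterates. Without that assumption, they obtained a bound for a single round. Woodworth et al. [4] treated randomized methods with a limited number of oracle calls. The bounds in [7], [8] allow arbitrary protocols but count total bits. They do not give a growing number of rounds when a message may be much longer than a model.

### B. GEO-DECENTRALIZED FEDERATED LEARNING

Scaman et al. [3] showed that black-box methods need on the order of $D\sqrt\kappa\log(1/\varepsilon)$ rounds on a graph of diameter $D$. The recent lower bound in [9] also assumes linear spans. Tyurin [10] studies bandwidth-limited graphs and leaves lower bounds with large latencies open. We know of no earlier round lower bound of order $\sqrt\kappa$ for unrestricted protocols, with or without a coordinator.

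Networks with strong local links and weak global links are studied in distributed computing as hybrid networks. Our parameter $r_*$ is a version of the *neighborhood quality* of Chang et al. [11], and our aggregation routine follows their clustering idea. The new point is that learning must pay this cost about $\sqrt\kappa$ times.

**TABLE 1. Comparison of lower bounds.**

| Article | Methods covered | Coordinator alongside the graph | Quantity bounded |
|---|---|---|---|
| [2] | Span-type | No | Rounds |
| [2] | Arbitrary, one round | No | Bits |
| [7], [8] | Arbitrary | No | Total bits |
| [3], [9] | Span-type | No | Rounds on a graph |
| This paper | Arbitrary, in high dimension | Yes | Rounds on every graph |

Several proof ideas come from other areas. Fisher information was used for communication lower bounds in [12]. Weak Gaussian observations were used to control posterior covariances in [13]. Our reflection lemma is suggested by the recursion of vector approximate message passing [14]. Our insertion of auxiliary messages resembles presampling [15], and our network simulation is a moving-cut argument as in [16].

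## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. GEO-DECENTRALIZED FEDERATED LEARNING MODEL

There are $N\ge2$ servers on a connected undirected graph with diameter $D$ and maximum degree $\Delta$. Let $\Omega(v,r)$ be the set of servers within $r$ hops of $v$. Server $i$ has complete knowledge of its loss $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize

$$F(w)=\frac1N\sum_{i=1}^NF_i(w),$$

whose minimizer is denoted by $w^*$. The coordinator holds no data.

### B. SYNCHRONIZATION MODEL WITH TIME WINDOW CONSTRAINT

A round has two parts.

1) *Coordination.* Each server sends $b$ bits to the coordinator, which then sends $b$ bits to each server.

2) *Model synchronization.* Each server sends $M$ bits to each neighbor. These messages arrive at the end of the round.

The budgets are integers with $0\le b\le d\le M$. A message may be any measurable function of the sender's data, its received messages and shared randomness. The graph and all problem parameters are public. With finite-precision numbers and budgets of the corresponding size, the method of [1] is such a protocol, whatever intervals it selects.

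As in [1], a round takes time $Y$ and a local gradient evaluation takes time $L$. A window of length $Z$ therefore permits at most $Z/Y$ rounds. The lower bounds charge nothing for computation.

### C. PROBLEM FORMULATION

Let $K^*$ be the least number of rounds in which some protocol, on every instance satisfying Assumptions 1–3 below, lets a designated server output $\hat w$ with

$$\Pr\{F(\hat w)-F(w^*)\le\varepsilon\mu R^2\}\ge 2/3. \tag{1}$$

No window shorter than $YK^*$ is feasible. Our task is to determine $K^*$.

## IV. LATENCY ANALYSIS

### A. ASSUMPTIONS AND METRICS

Norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

*Assumption 1 (Convexity):* Each $F_i$ is convex and differentiable.

*Assumption 2 (Conditioning):* $F$ is $\mu$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\mu\ge2$.

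*Assumption 3 (Scale):* $\|w^*\|\le R$, and $\|\nabla F_i(0)\|\le N\beta R$ for all $i$.

*Definition 1 (Coordination Radius):*

$$r_*=\min\{r\in\mathbb N^+:\ r=D\ \text{ or }\ r\,b\,|\Omega(v,r)|\ge d\text{ for every }v\}.$$

**TABLE 2. Order of the coordination radius for $b\ge1$.**

| Ring | Square grid | Balanced binary tree |
|---|---|---|
| $\min\{N,(d/b)^{1/2}\}$ | $\min\{\sqrt N,(d/b)^{1/3}\}$ | $\min\{\log N,\log(2d/b)\}$ |

*Definition 2 (Regression Instance):* Let $d$ be even and $\lambda\ge1$. Draw $X\sim\mathcal N(0,I)$. Obtain $X_A$ and $X_B$ by adding independent $\mathcal N(0,I/\lambda)$ noises to $X$. Independently, draw two independent, uniformly random orthogonal projections $P,Q$ of rank $d/2$. Two parties, Alice and Bob, hold

$$\mathcal D_A=(P,PX_A),\qquad \mathcal D_B=(Q,QX_B).$$

Their objective is

$$F(w)=\tfrac12\|w\|^2+\tfrac\lambda2\|Pw-PX_A\|^2+\tfrac\lambda2\|Qw-QX_B\|^2. \tag{2}$$

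It is $1$-strongly convex and $(1+2\lambda)$-smooth. Its minimizer is $w^*=\mathbb E[X\mid\mathcal D_A,\mathcal D_B]$.

### B. LOWER BOUNDS

The analysis has two steps.

*Step 1: Bound the progress of two parties (Theorem 1).* The parties may send a few long messages and converse freely in short ones.

*Step 2: Reduce the network to two parties (Theorem 2).* About $r_*$ rounds can be simulated with two long messages and $2d$ further bits.

**Theorem 1:** There are absolute constants $c,\lambda_0>0$ such that the following holds for $\lambda\ge\lambda_0$. Consider a randomized protocol for Definition 2 in which the order and lengths of messages are fixed in advance. Designate $k$ messages as long, and let the others contain $B$ bits in total. Suppose that the total length $\Lambda$ of all messages satisfies $d+\Lambda\le d^2/\lambda^{12}$. If one party outputs $\hat w$ with

$$\Pr\{\|\hat w-w^*\|^2\le200\,d/\sqrt\lambda\}\ge1/2,$$

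then

$$k+\frac Bd\ge\frac{c\sqrt\lambda}{\log\lambda}\qquad\text{and}\qquad k+\frac{\lambda^2B}{d}\ge c\sqrt\lambda. \tag{3}$$

*Proof:* See Appendix B. ∎

The proof measures progress by the Fisher information that the transcript carries about $X$, which must reach order $d\sqrt\lambda$. The score of the transcript is the sum of a part due to Alice and a part due to Bob. We show that Alice's part stays within $O(\sqrt d)$ of the reflection of Bob's part by $I-2P$. A single message, however long, therefore adds only $O(d)$ Fisher information. A conversation can add more only by revealing new directions of $P$, at an amortized cost of order $d$ bits each.

**Theorem 2:** There are absolute constants $c,\kappa_0>0$ such that the following holds on every connected graph. If $\kappa\ge\kappa_0$, $\varepsilon\le\kappa^{-1/2}$ and

$$\Delta\,r_*M\le d^2/\kappa^{13}, \tag{4}$$

then

$$K^*\ge c\,r_*\sqrt\kappa/\log\kappa.$$

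The bound holds even if all losses are quadratic.

*Proof:* See Appendix C. ∎

### C. ANALYSIS OF THE BOUND

1) *Relationship to Topology.* For $r\le D$, every $r$-hop neighborhood has at least $r+1$ servers. Hence $r_*\le\lceil\sqrt{d/b}\rceil$ when $b\ge1$. In particular, (4) does not limit the network size. For $M=32d$ and $b\ge1$, it holds for every $N$ once $d\ge(64\Delta)^2\kappa^{26}$.

2) *Relationship to the Synchronization Interval.* Theorem 2 permits unlimited local work between rounds. The protocol of Section V nearly attains it with one gradient evaluation per aggregation. Under the hypotheses of Theorem 2, additional local training can thus save only logarithmic factors in the worst-case number of rounds.

3) *Relationship to Local Smoothness.* Assumption 2 concerns the average loss, whereas [1] assumes that every local loss is smooth. With a coordinator of sufficiently low rate, the distance penalty persists under the local assumption.

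**Corollary 1:** Restrict every $F_i$ to be $\mu$-strongly convex and $\beta$-smooth. Suppose that the graph contains two sets of $n$ servers at distance at least $D'\ge1$ from each other. Assume that $n\kappa/N\ge\kappa_0$, $\varepsilon\le\kappa^{-1/2}$,

$$NbD'\le d/\kappa^2,\qquad\text{and}\qquad N\Delta D'M\le d^2/\kappa^{13}.$$

Then (1) requires at least $cD'\sqrt{n\kappa/N}$ rounds.

*Proof:* See Appendix C. ∎

On rings and square grids one can take $n=\Theta(N)$ and $D'=\Theta(D)$, which gives $\Omega(D\sqrt\kappa)$ rounds.

## V. DESIGN OF A NEAR-OPTIMAL SYNCHRONIZATION PROTOCOL

### A. AGGREGATION THROUGH THE COORDINATOR

Suppose that $r_*<D$. Choose a maximal set of centers with pairwise distances greater than $2r_*$. Assign each server to its nearest center, breaking ties by a fixed order of the centers.

Each resulting cluster has a spanning tree of depth at most $2r_*$. It also contains the $r_*$-hop neighborhood of its center, so it has at least $d/(r_*b)$ members. These members can share the upload of one vector.

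**Algorithm 1: One aggregation**

1. Each server rounds its gradient to the lattice $(\eta/\sqrt d)\mathbb Z^d$.
2. Each cluster sums its rounded gradients along its tree.
3. The center encodes the sum and broadcasts it within the cluster. Each member uploads an equal share of the bits.
4. The coordinator adds the cluster sums. It returns the encoded total to every cluster in equal shares.
5. Each cluster gathers its shares at the center and broadcasts the total.

If $r_*=D$, the servers instead sum and broadcast along a single breadth-first tree.

### B. TRAINING WITHIN THE TIME WINDOW

All servers run Nesterov's accelerated gradient method from the origin. They obtain each gradient from Algorithm 1 with $\eta=c\mu R\sqrt\varepsilon/\kappa$. They receive the same total, so their iterates agree.

**Theorem 3:** Under Assumptions 1–3, for every $d$ and $0<\varepsilon\le1$, this deterministic protocol gives every server a model satisfying (1). It uses $O(\sqrt\kappa\log(\kappa/\varepsilon))$ gradient evaluations per server and

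$$O\big(r_*\sqrt\kappa\,\log(\kappa/\varepsilon)\log(N\kappa/\varepsilon)\big)$$

rounds.

*Proof:* See Appendix D. ∎

Under the hypotheses of Theorem 2, it follows that

$$K^*=\widetilde\Theta(r_*\sqrt\kappa),$$

where the tilde hides logarithms of $N$, $\kappa$ and $1/\varepsilon$. If also $L\le Yr_*$, the shortest feasible window is $\widetilde\Theta(Yr_*\sqrt\kappa)$, counting gradient evaluations and rounds as in [1].

## VI. CONCLUSION

For smooth, strongly convex learning in the regime of Theorem 2, the topology and the coordinator affect the optimal number of rounds through the single radius $r_*$, up to logarithmic factors. This holds for arbitrary local computation and message encodings.

The logarithmic gap remains open. So does the best dimension requirement: the exponent in (4) is not optimized and is far too large for numerical use. Some such requirement is necessary, because cutting-plane methods avoid the factor $\sqrt\kappa$ in low dimension. We also have not determined the full dependence on $b$ when every local loss is $\beta$-smooth.

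## APPENDIX

### A. STANDARD TOOLS

Information is measured in nats, and $\langle U,H\rangle=\operatorname{tr}(U^TH)$.

1) *Random reflections.* Put $U=I-2P$, so that $\mathbb EU=0$. Concentration on the special orthogonal group [17, Ch. 5] gives an absolute constant $C_0$ with

$$\mathbb E\exp(d\langle U,H\rangle^2/C_0)\le e$$

for every fixed $H$ with $\|H\|_F\le1$. Now let $H$ be a function of a random variable $\Xi$, still with $\|H\|_F\le1$. The Donsker–Varadhan inequality gives

$$\mathbb E\langle U,H\rangle^2\le C_0\,\frac{I(U;\Xi)+1}{d}. \tag{5}$$

Take $H$ to be the unit matrix in the direction of $\mathbb E[U\mid\Xi]$. Jensen's inequality then gives

$$\mathbb E\|\mathbb E[U\mid\Xi]\|_F^2\le C_0\,\frac{I(U;\Xi)+1}{d}. \tag{6}$$

2) *Gaussian observations.* Let $W_s=s\zeta+\sqrt s\,G$, where $G$ is an independent standard Gaussian vector. Let $\nu,\nu'$ be laws for $\zeta$ with all moments finite. Write $m_\nu(s,W_s)$ for the posterior mean under the prior $\nu$. The derivative in $s$ of $\mathbb E\operatorname{tr}\operatorname{Cov}(\zeta\mid W_s)$ is $-\mathbb E\|\operatorname{Cov}(\zeta\mid W_s)\|_F^2$ (see [13]). Therefore

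$$\int_0^1\mathbb E\|\operatorname{Cov}(\zeta\mid W_s)\|_F^2\,ds\le\operatorname{tr}\operatorname{Cov}(\zeta). \tag{7}$$

The mismatched-estimation formula [18] gives

$$\int_0^1\mathbb E_{\nu'}\|m_{\nu'}(s,W_s)-m_\nu(s,W_s)\|^2\,ds\le2\,\mathrm{KL}(\nu'\|\nu). \tag{8}$$

3) *Integration by parts.* For a smooth positive density $p$ and a smooth vector field $v$, put

$$\delta_p(v)=\operatorname{div}v+\langle v,\nabla\log p\rangle.$$

Two integrations by parts give

$$\mathbb E_p\,\delta_p(v)^2=\mathbb E_p\big[\operatorname{tr}((\nabla v)^2)-v^T(\nabla^2\log p)v\big]. \tag{9}$$

Our densities have Gaussian tails. Our fields are linear images of logarithmic gradients of Gaussian convolutions of bounded nonnegative functions. They and their derivatives grow at most polynomially, so no boundary terms arise.

4) *Square functions.* For a Hilbert-space-valued martingale $(M_j)_{j\le n}$, Burkholder's inequality [19] gives

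$$\mathbb E\Big(\sum_j\|M_{j+1}-M_j\|^2\Big)^2\le C\,\mathbb E\|M_n\|^4. \tag{10}$$

### B. PROOF OF THEOREM 1

Throughout, $\lambda$ is sufficiently large and $d\ge\lambda^{12}$. The lemmas concern protocols with a fixed speaking order, finite message alphabets and private randomness. Let $\pi_t$ denote the first $t$ messages. We treat each of the $B$ short-message bits as a separate message.

#### 1) Scores

Given the data, the probability of a transcript factors as $p_A(\pi\mid\mathcal D_A)\,p_B(\pi\mid\mathcal D_B)$. Hence $(P,X_A)$ and $(Q,X_B)$ are independent given $\mathcal F_t=\sigma(X,\pi_t)$.

Put $f_\pi(z)=\mathbb E_P\,p_A(\pi\mid P,Pz)\in[0,1]$ and

$$\mathsf a_\pi(x)=\int f_\pi(z)\,e^{-\lambda\|z-x\|^2/2}\,dz.$$

Define $\mathsf b_\pi$ in the same way for Bob. The density of $X$ given $\pi$ is proportional to $e^{-\|x\|^2/2}\,\mathsf a_\pi(x)\,\mathsf b_\pi(x)$. Alice's score is

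$$S_A(t)=\nabla\log\mathsf a_{\pi_t}(X)=\lambda\,\mathbb E[X_A-X\mid\mathcal F_t],$$

and Bob's score $S_B(t)$ is defined likewise.

Both scores are martingales that start at zero. Their norms have second moments at most $\lambda d$ and fourth moments at most $3\lambda^2d^2$. Each message changes only the speaker's score, so $S_AS_B^T$ is also a martingale. Thus, for stopping times $\tau\le\tau'$,

$$\mathbb E\big[(S_A(\tau')-S_A(\tau))(S_B(\tau')-S_B(\tau))^T\mid\mathcal F_\tau\big]=0. \tag{11}$$

We track three quantities:

$$J(t)=\mathbb E\|S_A(t)\|^2+\mathbb E\|S_B(t)\|^2,$$

$$\Gamma(t)=\mathbb E\|\bar U_t\|_F^2\quad\text{with }\ \bar U_t=\mathbb E[U\mid\mathcal F_t],$$

$$\mathcal I(\pi)=I(\mathcal D_A,\mathcal D_B;\pi).$$

#### 2) The Fisher information needed

**Lemma 1:** $\mathbb E\|X-w^*\|^2\le3d/\sqrt\lambda$.

*Proof:* The left side equals $\mathbb E\operatorname{tr}(I+\lambda(P+Q))^{-1}$. Realize $P$ and $Q$ as the projections onto the row spaces of the two halves of a $d\times d$ standard Gaussian matrix $G$. Except with probability $2e^{-cd}$, both halves have operator norm at most $2\sqrt d$. In that case $P+Q\succeq G^TG/(4d)$.

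Put $\gamma=\lambda/(4d)$ and $\Sigma=(I+\gamma G^TG)^{-1}$. Gaussian integration by parts in the entries of $G$ gives

$$d-\mathbb E\operatorname{tr}\Sigma=\gamma\,\mathbb E\operatorname{tr}(G\Sigma G^T)=\gamma\,\mathbb E\big[(\operatorname{tr}\Sigma)^2-\operatorname{tr}\Sigma+\operatorname{tr}(\Sigma^2)\big].$$

So $m=\mathbb E\operatorname{tr}\Sigma$ satisfies $m^2-m\le4d^2/\lambda$, and hence $m\le2d/\sqrt\lambda+1$. The exceptional event contributes at most $2de^{-cd}$. ∎

**Lemma 2:** If a function $w'$ of $\pi_t$ satisfies $\Pr\{\|w'-X\|\le\rho\sqrt d\}\ge1/3$, then $d+J(t)\ge d/(27\rho^2)$.

*Proof:* Let $\phi(x)$ be the projection of $x-w'$ onto the ball of radius $\rho\sqrt d$ about the origin. This field is bounded and Lipschitz. Its divergence equals $d$ where $\|x-w'\|<\rho\sqrt d$, and is nonnegative almost everywhere else. Integrating by parts given $\pi_t$,

$$d/3\le\mathbb E\operatorname{div}\phi(X)=-\mathbb E\langle\phi(X),S_A+S_B-X\rangle\le\rho\sqrt d\,\sqrt{3(d+J(t))}.$$

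Squaring proves the claim. ∎

#### 3) The reflection lemma

Lemmas 3–5 assume that the full transcript satisfies

$$\mathcal I(\pi)\le d^2/\lambda^{11}. \tag{12}$$

Call a nonnegative random variable *controlled* if it is at most $Cd+\xi$ for some $\xi\ge0$ with $\mathbb E\xi\le C\lambda^{-4}d$. This property is preserved by conditional expectations and by sums of boundedly many terms. A controlled variable has mean $O(d)$. By Markov's inequality, it exceeds a suitable constant multiple of $d$ with probability $O(\lambda^{-4})$.

For the analysis only, draw $s$ uniformly from $[0,1]$ and put $W=sX_A+\sqrt s\,G$, with fresh Gaussian noise $G$. Draw $(s',W')$ for Bob in the same way, using independent randomness. Define

$$\tilde S_A(t)=\lambda\,\mathbb E[X_A-X\mid\mathcal F_t,s,W],$$

and define $\tilde S_B(t)$ likewise. The collections $\mathcal A=(P,X_A,s,W)$ and $\mathcal B=(Q,X_B,s',W')$ are independent given $\mathcal F_t$.

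**Lemma 3:** At every fixed time $t$, the following variables are controlled:

$$\|US_B-S_A\|^2,\qquad\|\tilde S_A-S_A\|^2,\qquad\|\tilde S_B-S_B\|^2.$$

*Proof:* Let $\tilde{\mathsf a}$ be $\mathsf a_\pi$ with $f_\pi(z)$ replaced by $f_\pi(z)e^{\langle W,z\rangle-s\|z\|^2/2}$. Define $\tilde{\mathsf b}$ likewise. Then $\tilde S_A=\nabla\log\tilde{\mathsf a}(X)$. We regard this as a vector field in $X$, with Jacobian

$$H=\lambda^2\operatorname{Cov}(X_A\mid\mathcal F_t,s,W)-\lambda I\succeq-\lambda I.$$

We have $\mathbb E\operatorname{tr}\operatorname{Cov}(X_A\mid\mathcal F_t)\le d/\lambda$. Applying (7) given $\mathcal F_t$ therefore yields

$$\mathbb E\|H\|_F^2\le4\lambda^3d. \tag{13}$$

*Two posteriors.* Given $(\pi_t,s,W,s',W')$, the density of $X$ is

$$p_1(x)\propto e^{-\|x\|^2/2}\,\tilde{\mathsf a}(x)\,\tilde{\mathsf b}(x).$$

Write $P^\perp=I-P$. If Alice's data are also given, the density becomes

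$$p_2(x)\propto e^{-\|x\|^2/2}\,\tilde{\mathsf b}(x)\exp\Big(-\frac\lambda2\|Px-PX_A\|^2-\frac{\|P^\perp(W-sx)\|^2}{2s(1+s/\lambda)}\Big).$$

Both satisfy $-\nabla^2\log p_j\preceq(1+2\lambda)I$.

Put $h=P^\perp(W-sX)/(1+s/\lambda)$. Evaluating at $X$,

$$\delta_1:=\delta_{p_1}(\tilde S_A)=\operatorname{tr}H+\langle\tilde S_A,\ \tilde S_A+\tilde S_B-X\rangle,$$

$$\delta_2:=\delta_{p_2}(P^\perp\tilde S_A)=\operatorname{tr}(P^\perp H)+\langle\tilde S_A,\ P^\perp(\tilde S_B-X)+h\rangle.$$

By (9) and (13), $\mathbb E\delta_j^2\le4\lambda^3d+(1+2\lambda)\lambda d\le7\lambda^3d$.

Put $g=2h-UX$. Since $U=2P^\perp-I$,

$$2\delta_2-\delta_1=\langle U,H\rangle+\langle\tilde S_A,U\tilde S_B+g\rangle-\|\tilde S_A\|^2.$$

The matrix $U$ is symmetric and orthogonal. Expanding a square now gives

$$\|U\tilde S_B+g-\tilde S_A\|^2=\|\tilde S_B\|^2-\|\tilde S_A\|^2+\|g\|^2+\xi_A, \tag{14}$$

where

$$\xi_A=2\langle\tilde S_B,Ug\rangle+2\langle U,H\rangle+2\delta_1-4\delta_2.$$

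*The error term.* The vector $Ug$ is a function of $(X,\mathcal A)$, which is independent of $X_B-X$. Also, $\tilde S_B=\lambda\,\mathbb E[X_B-X\mid\mathcal F_t,s',W',\mathcal A]$. Jensen's inequality gives

$$\mathbb E\langle\tilde S_B,Ug\rangle^2\le\lambda\,\mathbb E\|g\|^2\le C\lambda d.$$

Next, $H$ is a function of $\Xi=(X,s,W,\pi_t)$. The matrix $U$ is independent of $(X,s,W)$, and the transcript is generated from the data alone. Hence $I(U;\Xi)\le\mathcal I(\pi_t)$. By Cauchy–Schwarz, (5), (12) and (13),

$$\mathbb E|\langle U,H\rangle|\le C\lambda^{3/2}\sqrt{\mathcal I(\pi_t)+1}\le C\lambda^{-4}d.$$

Since $\lambda^{3/2}\sqrt d\le\lambda^{-4}d$, we conclude that $\mathbb E|\xi_A|\le C\lambda^{-4}d$.

Moreover, $\|g\|^2\le8\|h\|^2+2\|X\|^2$, and $\|h\|^2$ is dominated by a $\chi^2_{d/2}$ variable. Thus $\mathbb E(\|g\|^2-6d)_+\le C\sqrt d$, so $\|g\|^2$ is controlled.

*Cancellation.* Add (14) to the same identity with the parties exchanged. The squared norms of the scores cancel, and both left sides are nonnegative. It follows that $\|U\tilde S_B-\tilde S_A\|^2$ is controlled.

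Now condition on $(\mathcal F_t,\mathcal A)$. This fixes $U$ and $\tilde S_A$, and the conditional mean of $\tilde S_B$ is $S_B$. By Jensen's inequality, $\|US_B-\tilde S_A\|^2$ is controlled.

The triangle inequality shows that $\|\tilde S_B-S_B\|^2$ is controlled. By symmetry, so is $\|\tilde S_A-S_A\|^2$. One more triangle inequality handles $\|US_B-S_A\|^2$. ∎

#### 4) Progress made by messages

**Lemma 4:** Let $t<t'$ be fixed times. Suppose that between them either only one party speaks, or at most $\ell_0=\lceil d/\lambda^2\rceil$ bits are sent. Then the squared norms of both score increments are controlled. In particular, $J(t')-J(t)\le Cd$.

*Proof:* In the first case, one score is unchanged. The claim follows from the bound on $\|US_B-S_A\|^2$ at both times.

In the second case, let $q$ be the conditional probability, given $\mathcal F_t$, of the bits actually sent. There are at most $2^{\ell_0}$ possible strings. Hence $\Pr\{\log(1/q)>\ell_0+x\}\le e^{-x}$ for $x\ge0$, and $\lambda^2\log(1/q)$ is controlled.

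The law of $X_A$ given $\mathcal F_{t'}$ has density at most $1/q$ with respect to its law given $\mathcal F_t$. By (8),

$$\mathbb E\big[\|\tilde S_A(t')-\tilde S_A(t)\|^2\mid\mathcal F_{t'}\big]\le2\lambda^2\log(1/q).$$

Write

$$S_A(t')-S_A(t)=[S_A(t')-\tilde S_A(t')]+[\tilde S_A(t')-\tilde S_A(t)]+[\tilde S_A(t)-S_A(t)].$$

The left side is $\mathcal F_{t'}$-measurable. Take squared norms, condition on $\mathcal F_{t'}$, and apply Lemma 3 to the two outer terms. Bob's increment is treated in the same way. The bound on $J$ follows from the orthogonality of martingale increments. ∎

**Lemma 5:** If at most $d$ single-bit messages are sent between fixed times $t$ and $t'$, then

$$J(t')-J(t)\le Cd\,\big(1+\Gamma(t')-\Gamma(t)\big).$$

*Proof:* Divide the bits into at most $\lceil\lambda^2\rceil$ consecutive cells of at most $\ell_0$ bits each. By Lemmas 3 and 4 and a union bound, there are a constant $C_1$ and an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C\lambda^{-2}$ on which:

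- $\|US_B-S_A\|\le C_1\sqrt d$ at every cell boundary;
- each score changes by at most $C_1\sqrt d$ across each cell.

Group the cells into blocks using stopping times $t=\tau_0\le\tau_1\le\cdots$. For block $i$, put

$$v_i=S_A(\tau_{i+1})-S_A(\tau_i),\qquad u_i=S_B(\tau_{i+1})-S_B(\tau_i).$$

The block ends at the first cell boundary at which $\|u_i\|^2+\|v_i\|^2\ge8C_1^2d$, or at $t'$ if there is none. Blocks after $t'$ are empty.

Let $\Theta=\sum_i(\|u_i\|^2+\|v_i\|^2)$. Then $\mathbb E\Theta=J(t')-J(t)$. By (10), $\mathbb E\Theta^2\le C\lambda^2d^2$. Cauchy–Schwarz therefore gives

$$\mathbb E[\Theta\mathbf 1_{\mathcal G^c}]\le Cd. \tag{15}$$

We estimate $\mathbb E\sum_i\langle v_i,Uu_i\rangle$ from both sides. First,

$$2\langle v_i,Uu_i\rangle=\|u_i\|^2+\|v_i\|^2-\|Uu_i-v_i\|^2.$$

On $\mathcal G$, the last squared norm is at most $4C_1^2d$. Every nonempty block except possibly the final one reaches the threshold $8C_1^2d$. Thus $\sum_i\langle v_i,Uu_i\rangle\ge\Theta/4-2C_1^2d$ on $\mathcal G$. Off $\mathcal G$, the sum is at least $-\Theta/2$. With (15),

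$$\mathbb E\sum_i\langle v_i,Uu_i\rangle\ge\tfrac14\mathbb E\Theta-Cd. \tag{16}$$

Second, put $E_i=\bar U_{\tau_{i+1}}-\bar U_{\tau_i}$. Equation (11) gives $\mathbb E\langle v_i,\bar U_{\tau_i}u_i\rangle=0$. Hence

$$\mathbb E\langle v_i,Uu_i\rangle=\mathbb E\langle v_i,\bar U_{\tau_{i+1}}u_i\rangle=\mathbb E\langle v_i,E_iu_i\rangle.$$

Each $E_i$ has operator norm at most $2$, and $\mathbb E\sum_i\|E_i\|_F^2=\Gamma(t')-\Gamma(t)$. On $\mathcal G$ we have $\|u_i\|\le4C_1\sqrt d$. Cauchy–Schwarz and (15) give

$$\mathbb E\sum_i\langle v_i,Uu_i\rangle\le4C_1\sqrt{d\,(\Gamma(t')-\Gamma(t))\,\mathbb E\Theta}+Cd. \tag{17}$$

Combining (16) and (17) and solving for $\mathbb E\Theta$ proves the lemma. ∎

#### 5) Auxiliary messages

A short message can increase $\Gamma$ sharply if it unlocks an earlier long message. The next lemma makes Alice disclose such information in advance. A *phase* consists of at most one long message, followed by a *conversation* of at most $d$ single bits.

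**Lemma 6:** Consider a protocol of total length $\Lambda'$ bits that is divided into phases. One can insert a finite-valued message from Alice immediately before each conversation, leaving the original messages unchanged, so that:

1. the extended transcript satisfies $\mathcal I(\pi)\le2\Lambda'+1$;
2. $\Gamma$ increases by at most $C\log\lambda$ during each conversation.

*Proof:* For a transcript $\pi$, define the numbers

$$\Gamma^\circ(\pi)=\mathbb E\|\mathbb E[U\mid\pi]\|_F^2,\qquad\Psi(\pi)=\frac{2C_0}{d}\,\mathcal I(\pi)-\Gamma^\circ(\pi).$$

By (6),

$$\Psi(\pi)\ge C_0(\mathcal I(\pi)-1)/d. \tag{18}$$

Treat the insertion points in order. At each one, consider all finite-valued randomized messages computed from Alice's data and the current transcript. Choose one that does not increase $\Psi$ and that brings $\Psi$ within $1$ of its infimum over these messages. This is possible because the empty message is allowed and (18) bounds the infimum from below.

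An original message of $j$ bits increases $\mathcal I$ by at most $j$ and does not decrease $\Gamma^\circ$. The final value of $\Psi$ is therefore at most $2C_0\Lambda'/d$. With (18), this proves the first claim.

Let $\pi$ be the transcript just after an insertion, and let $\pi'$ be the transcript after the ensuing conversation. Any further message $m$ from Alice could have been included in the inserted one. Hence

$$\Gamma^\circ(\pi,m)\le\Gamma^\circ(\pi)+\frac{2C_0}{d}\,I(\mathcal D_A;m\mid\pi)+1. \tag{19}$$

Let $X_j$, $j\ge1$, be successively finer finite quantizations that together generate $\sigma(X)$. Alice can privately sample $m$ from the conditional law of $(X_j,\pi')$ given $(\mathcal D_A,\pi)$. Then $(\mathcal D_A,\pi,m)$ has the same law as $(\mathcal D_A,\pi,(X_j,\pi'))$. Consequently,

$$\Gamma^\circ(\pi,m)=\mathbb E\|\mathbb E[U\mid X_j,\pi']\|_F^2$$

and

$$I(\mathcal D_A;m\mid\pi)\le d+I(\mathcal D_A;X\mid\pi)\le d+I(\mathcal D_A,\mathcal D_B;X)\le d+\tfrac d2\log(1+2\lambda).$$

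The middle inequality holds because $\pi$ is independent of $X$ given the data.

Substitute into (19) and let $j\to\infty$. By martingale convergence, the left side tends to the value of $\Gamma$ after the conversation. By Jensen's inequality, $\Gamma^\circ(\pi)$ is at most the value of $\Gamma$ before it. This proves the second claim. ∎

#### 6) Completion of the proof

By averaging, fix the shared randomness so that the success probability is still at least $1/2$.

Take a net of mesh $\sqrt d\,\lambda^{-1/4}$ for the ball of radius $10\sqrt d$, with at most $(1+20\lambda^{1/4})^d$ points. Let the party holding $\hat w$ send the nearest net point $w'$ as one more long message. The new total length $\Lambda'\le\Lambda+Cd\log\lambda$ satisfies $2\Lambda'+1\le d^2/\lambda^{11}$.

By Lemma 1 and Markov's inequality, $\|X-w^*\|^2\le30d/\sqrt\lambda$ with probability at least $0.9$. Also, $\|X\|\le10\sqrt d$ with probability at least $0.99$. On the latter event,

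$$\|w'-X\|\le2\|\hat w-X\|+\sqrt d\,\lambda^{-1/4}.$$

Hence $\|w'-X\|\le C\sqrt d\,\lambda^{-1/4}$ with probability at least $1/3$. By Lemma 2, the final value of $J$ satisfies

$$J\ge c\,d\sqrt\lambda. \tag{20}$$

This remains true after auxiliary messages are inserted.

Divide the protocol into at most $k+B/d+2$ phases and apply Lemma 6. The extended protocol satisfies (12). In each phase, the long message and the inserted message each add $O(d)$ to $J$, by Lemma 4. The conversation adds $O(d\log\lambda)$, by Lemmas 5 and 6. Thus

$$J\le Cd\,(k+B/d+2)\log\lambda.$$

With (20), this proves the first bound in (3).

For the second bound, insert nothing. Divide the short bits into at most $k+1+\lambda^2B/d$ runs of at most $\ell_0$ consecutive bits. Lemma 4 gives $J\le Cd\,(k+1+\lambda^2B/d)$, and (20) completes the proof. ∎

### C. PROOFS OF THEOREM 2 AND COROLLARY 1

**Lemma 7:** Let $V_A,V_B$ be sets of $n$ servers each, at distance greater than $r\ge0$. Suppose that Alice knows the losses in $V_A$, Bob knows those in $V_B$, and all other losses are public. Let $\Omega$ be the set of servers within $r$ hops of $V_A$, and put $\ell=1+\lfloor r/2\rfloor$.

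The parties can simulate any network protocol in epochs of $\ell$ rounds. Each epoch uses at most $2\ell b|\Omega|$ bits of short messages and two long messages of at most $n\ell(\Delta M+b)$ bits each. The order and lengths of the messages are fixed in advance.

*Proof:* We maintain the invariant that, at the start of an epoch, both parties know every message sent so far in the network. Bob simulates the coordinator. Measure distances from $V_A$. We claim that, at the start of round $j\le\ell$ of the epoch:

- Alice knows the states of all servers at distance at most $r-j+1$;
- Bob knows the states of all servers at distance at least $j$.

This holds for $j=1$. In round $j$, Alice sends the uploads of the servers at distance at most $j-1$. She knows them because $j-1\le r-j+1$. Bob computes the other uploads and returns the coordinator's replies to the servers in $\Omega$. Each party then computes the link messages of the servers whose states it knows. Its known region shrinks by at most one hop, which proves the claim for $j+1$.

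Throughout the epoch, Alice's region contains $V_A$ and Bob's contains $V_B$. At the end, they exchange all messages sent by these two sets. The remaining servers and the coordinator have no private data, so both parties can reconstruct all other messages in chronological order. This restores the invariant. ∎

After the last epoch, the output of any given server is known to at least one party.

*Proof of Theorem 2:* If $d$ is odd, leave one coordinate unused, which changes only constants. Rescale so that $\mu=1$ and $R=10\sqrt d$. Put $\lambda=(\kappa-1)/2$.

Set $r=\lceil r_*/2\rceil-1$. If $r\ge1$, Definition 1 provides a server $v$ with $rb|\Omega(v,r)|<d$. If $r=0$, take any $v$. Some server $u$ is at distance at least $\lceil D/2\rceil>r$ from $v$.

Give every server the loss $\frac12\|w\|^2$. Add $\frac{N\lambda}2\|Pw-PX_A\|^2$ at $v$ and $\frac{N\lambda}2\|Qw-QX_B\|^2$ at $u$. The average loss is (2), so Assumptions 1 and 2 hold.

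Each of $\|w^*\|^2$, $\|PX_A\|^2$ and $\|QX_B\|^2$ has mean at most $d$. Assumption 3 therefore holds with probability at least $0.97$. By strong convexity, a $K$-round protocol satisfying (1) achieves

$$\|\hat w-w^*\|^2\le200\varepsilon d\le200d/\sqrt\lambda$$

with probability greater than $1/2$.

Apply Lemma 7 with $V_A=\{v\}$ and $V_B=\{u\}$. Here $r_*/4\le\ell\le r_*$. Each epoch uses at most $2d$ short bits, because $\ell\le r$ when $r\ge1$ and $b\le d$ when $r=0$.

We may assume that $K\le r_*\sqrt\kappa$, since otherwise the bound holds. By (4), for large $\kappa$ the total length then satisfies

$$d+\Lambda\le C\sqrt\kappa\,\Delta r_*M\le d^2/\lambda^{12}.$$

Theorem 1 gives

$$4\lceil K/\ell\rceil\ge k+B/d\ge c\sqrt\lambda/\log\lambda.$$

For large $\kappa$, this implies $K\ge cr_*\sqrt\kappa/\log\kappa$. ∎

*Proof of Corollary 1:* Use the same scaling, and put $\lambda=n(\kappa-1)/N$. Give every server the loss $\frac12\|w\|^2$. Add $\frac{\kappa-1}2\|Pw-PX_A\|^2$ at each server of the first set, and the corresponding term for Bob at each server of the second. Every local loss is $1$-strongly convex and $\kappa$-smooth, and the average is (2). The success probability is bounded as above.

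Apply Lemma 7 with $r=D'-1$, so that $D'/2\le\ell\le D'$. Each epoch uses at most $2NbD'\le2d/\lambda^2$ short bits. We may assume that $K\le D'\sqrt\kappa$. Then

$$d+\Lambda\le C\sqrt\kappa\,N\Delta D'M\le d^2/\lambda^{12}.$$

The second bound in (3) gives $4\lceil K/\ell\rceil\ge c\sqrt\lambda$, and the claim follows. ∎

### D. PROOF OF THEOREM 3

We use the following consequence of [20, Proposition 4]. Run the accelerated method for strongly convex functions from the origin, with gradient errors of norm at most $\eta$. Its iterates satisfy

$$\|w_j-w^*\|\le C\sqrt\kappa\,\big((1-\kappa^{-1/2})^{j/2}R+\eta/\mu\big).$$

Rounding changes each local gradient, and hence their average, by at most $\eta$. With our choice of $\eta$, after $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations we have $\|w_j-w^*\|^2\le2\varepsilon R^2/\kappa$. Smoothness then gives (1).

It remains to count the rounds per aggregation. All query points have norm $O(\sqrt\kappa R)$. Each $F_i$ is $N\beta$-smooth, since the local losses are convex and sum to $NF$. By Assumption 3, all local gradients at the query points have norm $O(N\beta\sqrt\kappa R)$.

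In lattice units, every partial sum is therefore an integer vector of norm at most $\sqrt d\,(N\kappa/\varepsilon)^C$. For $H\ge1$, a ball of radius $H\sqrt d$ contains at most $(CH)^d$ integer points. Each partial sum can thus be encoded in $O(dp)$ bits, where $p=\log(N\kappa/\varepsilon)$.

Since $M\ge d$, such a string crosses a link in $O(p)$ rounds. Each tree operation takes $O(r_*p)$ rounds. When the coordinator is used, each cluster has at least $d/(r_*b)$ members. Each share then has $O(r_*bp)$ bits and is transferred in $O(r_*p)$ rounds. Multiplying by the number of iterations proves the theorem. ∎
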